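# Learning a Spatial Field in Near-Minimum Time Without Knowing Its Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time a robot needs to learn a Gaussian field to mean square error $\Delta$ at every point of a planar environment, counting both travel and measurements. Existing guarantees require a known kernel, and their approximation ratios depend on it. We show that one explicit tour, which depends only on the environment, the time per measurement and the time budget, is near-optimal for all isotropic kernels with non-increasing spectral density at once. If any plan reaches error $\Delta$ in time $T$, this tour reaches error $O(\Delta)$ in time $O(\Lambda T)$ plus a boundary term. The constants are absolute, and $\Lambda=1+\log^+(\Delta/\omega^2)$, where $\omega^2$ is the noise variance. For squared-exponential and Matérn kernels it reaches $\Delta$ itself. The proof expresses the minimum time through a logarithmic integral of the spectral density. We extend the result to teams of robots, give a stopping rule that knows neither the kernel nor the noise, and show that lawn-mower tours can lose an unbounded factor.

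## I. Introduction

Mapping the nutrients in a farm or a pollutant in a lake costs a robot time in two ways. It has to travel, and it has to stop and measure. Suryan and Tokekar [1] asked for the fastest plan that brings the mean square error (MSE) of Gaussian Process (GP) regression below a threshold everywhere. They treated the squared-exponential (SE) kernel with known hyperparameters, and left the adaptive case as future work. A recent survey [4] still lists continuous domains and unknown hyperparameters as open directions.

The kernel is rarely known before a deployment. Even when it is known, the optimal time has not been determined up to factors that are independent of it. We study three questions:

1. How long does the best plan take?
2. Must a good plan depend on the kernel?
3. Can a robot that does not know the kernel decide when to stop?

Our main contributions are:

- upper and lower bounds on the minimum time in terms of one formula, for every isotropic kernel with non-increasing spectral density (Theorem 1);
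- a single tour that competes with the optimal plan for all of these kernels, and its multi-robot version (Theorems 2 and 3);
- an adaptive algorithm that stops and outputs a map without knowing the kernel or the noise (Theorem 4); and
- an exact criterion for when fast measurements can replace travel, which lawn-mower tours cannot exploit (Theorem 5).

The guarantees have limits. The constants are absolute but large. As in the experiments of [1], the robot may leave the environment by a margin. For general kernels the error is matched only up to a constant factor. For sensors with $\omega^2<\Delta$ the time carries the logarithmic factor $\Lambda$, which is about $5.7$ for the data in [1]. The adaptive algorithm controls the error in probability rather than in mean square.

Section II reviews related work and background. Section III contains the problems, algorithms and proofs. Section IV evaluates the bounds for standard kernels, and Section V concludes.

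## II. Related Work and Background

### A. Stationary Sensor Placement

Krause et al. [5] give near-optimal placements for mutual information, which does not bound the pointwise error. Wang et al. [6] show that space-filling designs give good kriging rates across Gaussian and Matérn kernels. Avron et al. [7] give one sampling distribution on an interval that is near-optimal, up to logarithms, for every Fourier prior. These works do not charge for travel. Our bound on the number of measurements is a trace argument in the tradition of Landau [8] and of Micchelli and Wahba [9].

### B. Mobile Sensing

The algorithms in [1] cover the environment with disks, inside each of which one location ensures accuracy. Dutta et al. [2] disproved the necessary condition used in that analysis. Assuming that distant points are exactly uncorrelated, they obtained ratios that grow as the threshold decreases. Jakkala et al. [3], [4] allow general known kernels, and compare with the optimum of a covering problem in which each point is served by one measurement. We compare with the true optimum.

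For bandlimited fields, Gröchenig et al. [10] showed that the path length per unit area can be arbitrarily small unless the stability of reconstruction is prescribed. It is also known that SE fields can be predicted from distant samples [11], and noisy analytic extrapolation has been quantified in one variable [12], [13].

Logarithmic integrals are classical in prediction theory [14] and quasianalyticity. We borrow the infinite product of sinc functions from Ingham [15]. Propagating smallness in steps whose lengths add up to a logarithmic integral follows the spirit of Bang's proof of the Denjoy–Carleman theorem (see [16]). Polynomial inequalities on Cantor sets appear in [17]. We prove the versions of these tools that we need.

### C. Sensing with Multiple Robots

As in [1], we obtain tours for a team by splitting one tour, following Frederickson et al. [18].

### D. Gaussian Processes

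The field $f$ is a centered GP on $\mathbb R^2$ with covariance

$$\kappa(x-x')=\int_{\mathbb R^2}e^{i\xi\cdot(x-x')}S(|\xi|)\,d\xi,\qquad \sigma_0^2=\kappa(0)<\infty .$$

**Our only assumption on the kernel is that $S$ is non-increasing.** This holds for all scale mixtures of SE kernels. These include the SE, Matérn, powered exponential and rational quadratic kernels, and their sums and products. Measurements have independent Gaussian noise of variance $\omega^2>0$.

The reproducing kernel Hilbert space consists of the real functions $F(x)=\int e^{i\xi\cdot x}\hat F(\xi)\,d\xi$ with $\|F\|^2=\int|\hat F|^2/S<\infty$.

### E. Mean Square Error

After measurements at $x_1,\dots,x_n$, with repetitions allowed, the MSE equals the posterior variance. Let $\kappa_x=\kappa(\cdot-x)$. By the Woodbury identity, the variance is $\langle\kappa_x,(I+\omega^{-2}\sum_i\kappa_{x_i}\otimes\kappa_{x_i})^{-1}\kappa_x\rangle$. Therefore

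$$MSE(x)=\sup_{F\ne0}\frac{F(x)^2}{\|F\|^2+\omega^{-2}\sum_iF(x_i)^2}.\tag{1}$$

## III. Algorithms

The environment $U\subset\mathbb R^2$ is compact and connected, with area $|U|>0$. Fix a margin $w>0$ such that the $3w$-neighborhood of $U$ has area at most $2|U|$. Then $w\le\sqrt{|U|}$. For a square of side $W$ we take $w=W/20$.

Robots move at unit speed, and one measurement takes time $\eta>0$. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

**Problem 1 (Mobile).** Find a closed tour of length $L$ and $n$ measurements on it that minimize $L+\eta n$, subject to $MSE(x)\le\Delta$ for all $x\in U$.

Let $T^*(\Delta)$ be the infimum. A competing plan may depend on the kernel and the noise, and may measure anywhere in the plane.

**Problem 2 (Multi-robot).** Meet the same constraint with $k$ closed tours from a depot in $U$, minimizing the largest time. Let $T_k^*(\Delta)$ be the infimum.

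**Problem 3 (Adaptive).** Without knowing $S$ or $\omega$, collect measurements and return a map as quickly as possible. At each $x\in U$, its squared error may exceed $\Delta$ with probability at most $\delta$.

Let $\Psi(B)=\int_{|\xi|>B}S(|\xi|)\,d\xi$ be the variance above frequency $B$. For $0<D<\sigma_0^2$, define the bandwidth $B_D$ by $\Psi(B_D)=D$. For a noise level $N\ge0$, define the *gain* $g$ and the *reach* $R$ by

$$g(B)=\log^+\frac{D}{B^2\,(S(B)+N)},\qquad R(D,N)=\frac1{B_D}+\int_{B_D}^\infty\frac{g(B)}{B^2}\,dB .\tag{2}$$

We will see that the reach is the width of the gaps that a plan can leave. The time per unit area is governed by

$$\Phi(D)=\inf\Big\{\eta\rho+\frac1{R(D,\omega^2/\rho)}\;:\;\rho\ge B_D^2\Big(1+\frac{\omega^2}D\Big)\Big\},\tag{3}$$

where $\rho$ represents the number of measurements per unit area. For $D\ge\sigma_0^2$ we set $B_D=\Phi(D)=0$. We also write

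$$A(D)=\Big\lceil1+\log^+\frac{\sigma_0^2}D\Big\rceil,\qquad\Lambda(D)=1+\log^+\frac D{\omega^2},$$

$$\beta(D)=|U|\Big(\frac{A(D)}w+\eta\Big(1+\frac{\omega^2}D\Big)\frac{A(D)^2}{w^2}\Big).$$

The quantity $\beta$ is the boundary term. For a square it is $O(WA+\eta(1+\omega^2/D)A^2)$, whereas $|U|\Phi$ grows as $W^2$.

Since $S$ is non-increasing,

$$g(B)\le g(B')+\log4\qquad\text{for }B\le B'\le2B.\tag{4}$$

### A. Necessary and Sufficient Conditions

We start with the necessary condition. Fix $D<\sigma_0^2$ and put

$$\theta=S(B_D)>0,\quad Z=D+\pi\theta B_D^2,\quad\mu(\xi)=\frac{\min(S(|\xi|),\theta)}Z,\quad\mu_2(\xi)=4\mu(2\xi).$$

Both $\mu$ and $\mu_2$ are probability densities. Moreover,

$$\mu_2(\xi-\zeta)\le4\mu(\xi)\le\frac{4S(|\xi|)}D\qquad\text{if }2|\zeta|\le\max(|\xi|,B_D).\tag{5}$$

Indeed, either $2|\xi-\zeta|\ge|\xi|$, or $|\xi|\le B_D$ and $\mu(\xi)$ is the maximum of $\mu$.

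The first lemma constructs a function that is almost invisible from outside a disk of radius comparable to the reach.

**Lemma 1.** For every $N>0$ there is an $F$ with

$$F(0)\ge\frac12,\qquad\|F\|^2\le\frac5D,\qquad\int_{|y|>CR(D,N)}F(y)^2\,dy\le\frac{4\pi^2N}D .$$

*Proof.* Write $R=R(D,N)$ and $B_j=2^jB_D$ for $j\ge0$. For a large absolute integer $p$, let

$$p_j=\lceil g(B_{j+1})+2j+\log(RB_0)\rceil+p,\qquad a=16\sum_{j\ge0}p_j/B_j .$$

By (4), $\sum_jg(B_{j+1})/B_j\le CR$. Also $0\le\log(RB_0)\le RB_0$. Hence $a\le CpR$.

With $\operatorname{sinc}u=\sin u/u$, define

$$H(\zeta)=\prod_{j\ge0}\big[\operatorname{sinc}(8\zeta_1/B_j)\operatorname{sinc}(8\zeta_2/B_j)\big]^{2p_j}.$$

This function is nonnegative and integrable. It is the characteristic function of a sum of independent uniform vectors, and this sum lies in $[-a,a]^2$. Thus $H\ge\cos1>1/2$ on $[-\frac1{2a},\frac1{2a}]^2$, so $\int H\ge1/(2a^2)$.

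Let $h=H/\int H$. If $B_j/2\le|\zeta|\le B_j$, one sinc factor with index $j$ has modulus at most $1/e$. For $p$ large enough, this gives

$$h(\zeta)\le2a^2e^{-2p_j}\le2^{-j-2}\,e^{-g(B_{j+1})}B_{j+1}^{-2}.$$

Two facts follow:

$$\int_{|\zeta|\le B_0/2}h\ge\frac12,\qquad h(\zeta)\le\frac{S(2|\zeta|)+N}D\quad\text{for }|\zeta|\ge B_0/2.\tag{6}$$

Let $\hat\phi=\mu_2*h$, which is a probability density. The function $\phi$ vanishes outside $[-a,a]^2$, because the inverse transform of $h$ does. Split the convolution at $2|\zeta|=\max(|\xi|,B_0)$. Equations (5) and (6) give $\hat\phi\le(5S+N)/D$.

Set $\hat F=\min(\hat\phi,5S/D)$. Then $\|F\|^2\le(5/D)\int\hat F\le5/D$. By (5), $\hat F\ge\mu_2*(h\mathbf 1_{|\zeta|\le B_0/2})$, so $F(0)\ge1/2$.

Finally, $0\le\hat\phi-\hat F\le\min(\hat\phi,N/D)$. Plancherel's theorem gives $\int(\phi-F)^2\le4\pi^2N/D$, and $\phi=0$ outside $[-a,a]^2$. ∎

**Lemma 2 (Necessary Condition).** Let $D=40\Delta<\sigma_0^2$. Suppose a plan with $n$ measurements and tour length $L$ has $MSE\le\Delta$ on $U$. Put $\rho=8\pi n/|U|$. Then

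$$\rho\ge B_D^2\Big(1+\frac{\omega^2}D\Big)\qquad\text{and}\qquad L+\sqrt{|U|}\ge\frac{c\,|U|}{R(D,\omega^2/\rho)} .$$

*Proof.* On $L^2(U)$, the posterior covariance operator is positive and has trace at most $\Delta|U|$. It differs from the prior operator by an operator of rank at most $n$. The prior operator dominates the one with spectral density $\min(S,\theta)$, which has trace $Z|U|$ and norm at most $4\pi^2\theta$. Take traces on the orthogonal complement of the range of the finite-rank term. This gives

$$\Delta|U|\ge Z|U|-4\pi^2\theta n,$$

so $n\ge|U|B_D^2/(4\pi)$.

Next take $\hat F=\mu$. Then $F(0)=1$, $\|F\|^2\le1/D$, and $\int F^2\le4\pi^2\theta/Z\le4\pi/B_D^2$. Applying (1) to $F(\cdot-x)$ gives

$$\frac1\Delta\le\frac1D+\omega^{-2}\sum_iF(x_i-x)^2\qquad(x\in U).$$

Integration over $U$ yields $n\ge|U|B_D^2\omega^2/(4\pi D)$. Adding the two bounds on $n$ proves the first claim.

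Now take $F$ from Lemma 1 with $N=\omega^2/\rho$, and let $r=CR(D,N)$ be the radius in that lemma. By (1),

$$\frac1{4\Delta}\le\frac5D+\omega^{-2}\sum_iF(x_i-x)^2\qquad(x\in U).$$

Suppose at least half of $U$ is farther than $r$ from every $x_i$. Averaging over that part gives

$$\frac{10}D\le\frac5D+\frac{2n}{\omega^2|U|}\cdot\frac{4\pi^2N}D=\frac{5+\pi}D,$$

which is false. So the $r$-neighborhood of the tour has area at least $|U|/2$. It is covered by at most $L/r+2$ disks of radius $2r$, and hence $|U|\le8\pi r(L+2r)$. This proves the second claim when $r\le\sqrt{|U|}$. For larger $r$ the claim is immediate. ∎

We turn to the sufficient condition. For $q$ a power of two, define the finite Cantor set

$$K_q=\Big\{\sum_{i=1}^{\log_2q}b_i5^{-i}:b_i\in\{0,1\}\Big\}\subset[0,\tfrac14].$$

A *block* of size $s$ at $y$ is a set $y+s(K_p\times K_p)$. If $m\le p$ is a power of two, fixing the first $\log_2m$ digits of each coordinate splits the block into $m^2$ *pieces*. Each piece is a block of size $s5^{-\log_2m}\ge s/m^3$.

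**Lemma 3.** Let $G$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$. Suppose $|G|\le M_1$ on the polydisk of radius $1000s$ about $y$. Suppose its average over each of the $m^2$ pieces of a block of size $s$ at $y$ has modulus at most $u$. Then

$$|G|\le200^{2m}u+4\cdot2^{-m}M_1\qquad\text{on }y+[-2s,2s]^2 .$$

*Proof.* Take $y=0$ and $s=1$, and consider one variable first. By continuity, the convex hull of each of the $m$ pieces contains a node at which the function has modulus at most $u$. All nodes lie in $[0,1/4]$.

For a given piece, exactly $m2^{-i}$ other pieces first differ from it in digit $i$. Their nodes are at distance at least $\frac345^{-i}$ from its node. The product of the distances from one node to all others is therefore at least $(3/4)^m5^{-2m}\ge34^{-m}$.

On $[-2,2]$, the Lagrange interpolant at these nodes has modulus at most $m(34\cdot\frac94)^mu\le200^mu$. Hermite's remainder formula on the circle of radius $1000$ bounds the interpolation error by $2\cdot400^{-m}M_1$.

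Apply this in the first variable to the average of $G$ over each piece of the second variable. These averages are then at most $u'=200^mu+2\cdot400^{-m}M_1$ in modulus on $[-2,2]$. Applying it in the second variable, with $u'$ in place of $u$, proves the lemma. ∎

The *Cantor design* with period $r$ and order $q$ is $r(\mathbb Z+K_q)\times r(\mathbb Z+K_q)$. Its density is $\rho=q^2/r^2$.

A *certificate* for this design at level $D$ consists of integers $A\ge1$, $wB_0\ge A$, and $g_0,g_1,\ldots\ge0$ that satisfy the following conditions, with $B_j=2^jB_0$.

- **(C1)** $\sigma_0^2\le De^A$, $\ \Psi(B_0)\le D$, and $B_0^2\max(\omega^2,D)\le\rho D$.
- **(C2)** If $g_j>0$, then $B_j^2\max\big(S(B_j),\,\omega^2/\rho,\,D/\rho\big)\le De^{-g_j}$.
- **(C3)** $r\le c_1\min\big(w/A,\ 1/B_0+\sum_jg_j/B_j\big)$.

Here $c_1$ is a small absolute constant, fixed in the next proof. By (C2), only finitely many $g_j$ are positive.

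**Lemma 4 (Sufficient Condition).** Suppose a certificate at level $D$ exists. If every design point within distance $w$ of $x_0$ is measured once, then $MSE(x_0)\le C_0D$, where $C_0\ge1$ is absolute.

*Proof.* Let $\|F\|\le1$ and $\sum_iF(x_i)^2\le\omega^2$. By (1), it suffices to show that $|F(x_0)|\le C\sqrt D$. We choose three absolute constants in order: a small $c_0$, a large $g_*$, and then $c_1$.

Let $F_j$ be the part of $F$ with frequencies $|\xi|\le B_j$. It is entire, and real on $\mathbb R^2$. By Cauchy–Schwarz, $|F-F_0|\le\sqrt D$ on $\mathbb R^2$, and

$$|F_0(z)|\le\sigma_0e^{B_0|\operatorname{Im}z|},\qquad|F_j(z)-F_0(z)|\le\sqrt D\,e^{B_j|\operatorname{Im}z|}.$$

We may assume that $|F_0(x_0)|\ge\sqrt D$.

*Step 1: localization.* Let $V(z)=\exp(-2A\,(z-x_0)\cdot(z-x_0)/w^2)$. Let $x_*$ maximize $|VF_0|$ on $\mathbb R^2$, and put $M=|F_0(x_*)|$. Then

$$M\ge V(x_*)M\ge|F_0(x_0)|\ge\sqrt D .$$

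So $V(x_*)\ge\sqrt D/\sigma_0\ge e^{-A/2}$, which gives $|x_*-x_0|\le w/2$. It suffices to prove that $M\le C\sqrt D$.

For $|\operatorname{Im}z|\le w$ we have $|VF_0|\le\sigma_0e^{2A+B_0w}\le V(x_*)Me^{4B_0w}$. Apply the three-lines theorem on the complex line through $\operatorname{Re}z$ in the direction of $\operatorname{Im}z$. It gives $|V(z)F_0(z)|\le V(x_*)Me^{4B_0|\operatorname{Im}z|}$.

If $|z-x_*|\le w/A$, then $|V(z)|\ge e^{-4}V(x_*)$. Thus, for every $j\ge0$,

$$|F_j(z)|\le56\,Me^{4B_j|\operatorname{Im}z|}\qquad\text{for }|z-x_*|\le w/A.\tag{7}$$

*Step 2: small periods.* Since $1/B_0\le w/A$, (7) and Cauchy's estimate give an absolute $c_0\le1/6$ such that $|F_0|\ge M/2$ within distance $3c_0/B_0$ of $x_*$.

Suppose $r\le c_0/B_0$. Then this disk contains at least $c_0^2\rho/B_0^2\ge c_0^2\omega^2/D$ measured points. At one of them $|F|\le\sqrt D/c_0$, and hence $M\le C\sqrt D$. From now on assume $r>c_0/B_0$.

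*Step 3: averaging out high frequencies.* Fix $j$ with $g_j\ge g_*$, and write $g=g_j$ and $B=B_j$. Let $m$ be the power of two in $(g/400,g/200]$. Let $s_j$ be the largest of $r,r/5,r/25,\ldots$ that is at most $m/(24000B)$. For large $g_*$,

$$s_j\ge\min\big(r,\ 10^{-8}g/B\big)\ge c_0/B.\tag{8}$$

The $m^2$ pieces of a block of size $s_j$ have size $\varepsilon\ge c_0/(Bm^3)$. Call the block *fine* if each piece has at least $4^a$ points, where $a=\lceil g/10\rceil$. We claim that the characteristic function $\chi$ of a uniform point in a piece of a fine block satisfies

$$\int_{|\xi|>B}|\chi(\xi)|^2S(|\xi|)\,d\xi\le De^{-g/8}.\tag{9}$$

Put $B'=Be^{g/3}\ge2B_0$. By (C2), the frequencies $B<|\xi|\le B'$ contribute at most $\pi B'^2S(B)\le\pi De^{-g/3}$.

For the remaining frequencies, let $\tilde\kappa$ be the kernel with spectral density $\min(S,S(B'))$. Their contribution is at most $\mathbb E\,\tilde\kappa(Y-Y')$, where $Y,Y'$ are independent uniform points of the piece. Monotonicity of $S$ gives

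$$\tilde\kappa(0)=\Psi(B')+\pi B'^2S(B')\le3\Psi(B'/2)\le3D .$$

The spectral density of $\tilde\kappa$ is a mixture of uniform densities on disks of radii $b\ge B'$. Their transforms are $2J_1(b|y|)/(b|y|)$, and the Bessel function $J_1$ is bounded by one. So $|\tilde\kappa(y)|\le6D/(B'|y|)$.

With probability $1-4^{-a}$, the points $Y,Y'$ differ within their first $a$ digit pairs in the piece. In that case $|Y-Y'|\ge\frac34\varepsilon5^{-a}$. Hence

$$\mathbb E\,\tilde\kappa(Y-Y')\le3D\,4^{-a}+\frac{8D\,5^a}{B'\varepsilon}\le CD\big(e^{-0.138g}+m^3e^{-0.17g}\big).$$

This proves (9) for large $g_*$.

*Step 4: one extrapolation.* Consider a fine block of size $s_j$ at a point $y$ with $|y-x_*|\le2r$. Suppose that either $F$, or $F_{j'}$ for some $j'>j$, has averages of modulus at most $Me^{-g/16}$ on all its pieces. We claim that

$$|F_j|\le Me^{-g/1000}\qquad\text{on }y+[-2s_j,2s_j]^2.\tag{10}$$

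By (9) and Cauchy–Schwarz, the averages of $F_j$ have modulus at most $2Me^{-g/16}$. For small $c_1$, the polydisk of Lemma 3 lies in the range of (7), so we may take $M_1=56Me^{m/4}$. Lemma 3 bounds $|F_j|$ by

$$2Me^{10.6m-g/16}+224Me^{-0.44m}.$$

Since $200m\le g<400m$, this is at most $Me^{-0.4m}\le Me^{-g/1000}$ for large $g_*$. This proves (10).

The design itself supplies one such block. Choose $y_0\in r\mathbb Z^2$ with $x_*\in y_0+[0,r]^2$, and write $\varepsilon=r5^{-i}$. By (C2),

$$q^24^{-i}\ge\rho\varepsilon^2\ge\frac{c_0^2\rho}{B^2m^6}\ge e^{g/2}\max(1,\omega^2/D).$$

So the design contains a fine block of size $s_j$ at $y_0$, with $q^24^{-i}$ measured points in each piece. The average of $F$ over each piece has modulus at most $\omega/\sqrt{q^24^{-i}}\le\sqrt De^{-g/4}$. Therefore (10) always holds at $y=y_0$.

*Step 5: combining the frequencies.* Select the first index with $g_j\ge g_*$. After each selected index $j$, select the first $j'>j$ with $g_{j'}\ge64g_j$. Then

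$$\sum_j\frac{g_j}{B_j}\le\frac{2g_*}{B_0}+128\sum_{j\text{ selected}}\frac{g_j}{B_j}.$$

Recall that $1/B_0<r/c_0$. If $c_1$ is small enough, (C3) and (8) therefore give $\sum_{j\text{ selected}}s_j\ge r$.

Process the selected indices in decreasing order, and stop once the sum $d$ of the processed $s_j$ reaches $r$. We show that, after $j$ is processed,

$$|F_j|\le Me^{-g_j/1000}\qquad\text{on }y_0+[0,d]^2 .$$

Let $d<r$ be the sum before $j$ is processed. There are two cases.

- If $d<s_j$, then (10) at $y_0$ already covers $y_0+[0,d+s_j]^2$.
- If $d\ge s_j$, let $j'$ be the index processed just before $j$. Then $|F_{j'}|\le Me^{-g_{j'}/1000}\le Me^{-g_j/16}$ throughout $y_0+[0,d]^2$. This square contains a fine block of size $s_j$ at every $y\in y_0+[0,d-s_j]^2$. The resulting bounds (10) cover $y_0+[0,d+s_j]^2$.

At the end the square contains $x_*$, so $|F_j(x_*)|\le M/2$ for some $j$. Since $|F_j-F_0|\le\sqrt D$ on $\mathbb R^2$, we get $M\le2\sqrt D$. ∎

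### B. Finding an Approximate Optimal Trajectory for Problem 1

The algorithm takes a rate $t\ge\max(1/w,\eta/w^2)$, which is a time budget per unit area. It uses neither the kernel, the noise, nor the threshold.

> **Algorithm 1: CantorTour**
>
> **Input:** $U$, $w$, $\eta$, and $t$. **Output:** A tour with measurement locations.
>
> 1. Set $r=\max(1/t,\sqrt{\eta/t})$. Let $q$ be the largest power of two with $q^2\le r^2t/\eta$.
> 2. For each cell $y+[0,r]^2$, $y\in r\mathbb Z^2$, that meets the closed $w$-neighborhood of $U$, take the locations $y+r(K_q\times K_q)$.
> 3. Within each cell, join every location other than $y$ to the location obtained by zeroing its last nonzero digit pair. Join the corners $y$ by a spanning tree of touching cells.
> 4. Walk around the resulting tree, and measure once at each location.

**Theorem 1 (Minimum time).**

(a) For every $\Delta>0$, $\ T^*(\Delta)+\sqrt{|U|}\ge c|U|\Phi(40\Delta)$.

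(b) CantorTour takes time at most $26t|U|$. It achieves $MSE\le C_0D$ on $U$ for every $D>0$ such that

$$t\ge C\Big(\min\{\Lambda(D)\Phi(D),\ \Phi(D)+B_D\}+\frac{\beta(D)}{|U|}\Big).\tag{11}$$

In particular,

$$c|U|\Phi(40\Delta)-\sqrt{|U|}\ \le\ T^*(\Delta)\ \le\ C\Lambda(\Delta)|U|\Phi(\Delta/C_0)+C\beta(\Delta).$$

*Proof.* Part (a) follows from Lemma 2 and (3).

For (b), each cell has $3\cdot4^{i-1}$ edges of length at most $\sqrt2r5^{-i}$ at digit $i$. These sum to at most $3\sqrt2r$. Joining the cells adds at most $\sqrt2r$ per cell, and every edge is traversed twice. The time per cell is thus at most $12r+\eta q^2\le13r^2t$. Since $r\le w$, all cells lie in the $3w$-neighborhood of $U$. The total time is at most $26t|U|$.

It remains to find a certificate. Let $C'$ be the constant in (11), which we take large. The density satisfies $t/(4\eta)<\rho\le t/\eta$. Put $A=A(D)$ and $B_0=\max(A,\lceil wB_D\rceil)/w$, so that $B_0\le2\max(B_D,A/w)$. Equations (3) and (11) give

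$$\rho\ge\frac{C'}{16}B_0^2\Big(1+\frac{\omega^2}D\Big).$$

This proves (C1). It also gives $\sqrt{\eta/t}\le\rho^{-1/2}\le c_1/B_0\le c_1w/A$. By (11), $1/t\le c_1w/A$ as well. If $B_0=A/w$, we therefore obtain a certificate with all $g_j=0$.

Otherwise $B_D\le B_0\le2B_D$. Put $\bar N=\max(\omega^2,D)/\rho$, and let $g_j=\lfloor g(B_j)\rfloor$, with the gain taken at noise level $\bar N$. Then (C2) holds, and (4) gives

$$R(D,\bar N)\le C\Big(\frac1{B_0}+\sum_j\frac{g_j}{B_j}\Big).$$

So (C3) follows once we show that $1/t\le2R(D,\bar N)/C'$. If the second term attains the minimum in (11), this follows from $R(D,\bar N)\ge1/B_D$.

If the first term attains it, choose $\rho_0$ in (3) with objective at most $2\Phi(D)$. Then $\rho\ge\rho_0$. Raising the noise level from $\omega^2/\rho$ to $\bar N$ lowers the gain by at most $\log^+(D/\omega^2)$. Hence

$$\frac1{2\Phi(D)}\le R(D,\omega^2/\rho)\le R(D,\bar N)+\frac{\log^+(D/\omega^2)}{B_D}\le\Lambda(D)R(D,\bar N).$$

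Together with $t\ge C'\Lambda(D)\Phi(D)$, this gives the required bound. Lemma 4 now applies at every point of $U$. ∎

The plan in part (b) is the same for all kernels, so the two parts combine into our main result.

**Theorem 2 (One tour for all kernels).** For every kernel with non-increasing $S$, every $\omega>0$ and every $\Delta>0$, if

$$t|U|\ge C\Lambda(\Delta)\big(T^*(\Delta)+\beta(\Delta)\big),$$

then CantorTour achieves $MSE\le C\Delta$ on $U$, in time at most $26t|U|$.

If the kernel is SE, or Matérn with any smoothness $\nu\ge1/2$, and $\Delta\le\sigma_0^2/80$, then it achieves $MSE\le\Delta$. In the Matérn case, $\Lambda(\Delta)$ can also be replaced by $\min\{\Lambda(\Delta),1+\nu\}$.

*Proof.* Take $D=40\Delta$. We have $\sqrt{|U|}\le|U|/w\le\beta(\Delta)$, $\ \Lambda(D)\le C\Lambda(\Delta)$, and $\beta(D)\le\beta(\Delta)$. So Theorem 1(a) implies (11), and Theorem 1(b) proves the first claim.

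For the listed kernels, the Appendix shows that $\Phi(D/2)\le242\,\Phi(D)$ whenever $D\le\sigma_0^2/2$. Halve $D=40\Delta$ a fixed number of times, until $C_0D\le\Delta$. This increases $\Phi$ and $\beta$ by at most absolute factors, and it does not increase $\Lambda$. So (11) still holds.

For Matérn kernels the Appendix also gives $B_D\le(4+2\nu)\Phi(D)$. The second term in the minimum in (11) then gives the last claim. ∎

### C. Finding Approximate Optimal Trajectories for Problem 2

> **Algorithm 2: $k$-CantorTour**
>
> **Input:** The output of Algorithm 1 and a depot. **Output:** $k$ tours.
>
> 1. Cut the schedule into $k$ intervals of equal duration. Assign each measurement to the interval in which it begins.
> 2. Each robot travels from the depot to the start of its interval, executes it, and returns.

**Theorem 3.** Every robot finishes within time $26t|U|/k+2(\operatorname{diam}U+3w)+\eta$. The error guarantees of Theorem 2 hold whenever

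$$\frac{t|U|}k\ge C\Lambda(\Delta)\Big(T_k^*(\Delta)+\frac{\beta(\Delta)}k\Big).$$

*Proof.* Each robot executes a $1/k$ share of the schedule, finishes at most one more measurement, and makes two trips of length at most $\operatorname{diam}U+3w$. The measurements are those of Algorithm 1. Concatenating any $k$ tours at the depot shows that $T^*(\Delta)\le kT_k^*(\Delta)$, so Theorem 2 applies. ∎

### D. Finding an Adaptive Strategy for Problem 3

The tour does not need the kernel, but the posterior mean and the decision to stop do. We now remove both dependencies. Let $U$ be a square of side $W$, and let $0<\delta\le1/2$.

**Lemma 5.** Fix a level $D$ and a run of CantorTour on a square $Q$ with $\rho w^2\le n$, where $n\ge4$. There is a list of at most $\exp(C\log^2n)$ linear predictors, independent of $S$ and $\omega$, with the following property. If $(S,\omega^2)$ has a certificate at level $D$, then some predictor in the list has mean square error at most $2C_0D$ at every point of $Q$.

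*Proof.* In any certificate, $A\le wB_0\le\sqrt n$. If $g_j>0$, then $4^je^{g_j}\le n$. So there are at most $\exp(C\log^2n)$ possible certificates.

Fix one that is valid for some model, and fix $x\in Q$. The models $(S,\omega^2)$ for which it is valid form a convex set. The mean square error of a predictor with weight vector $v$ is linear in the model, and convex and continuous in $v$.

Lemma 4 applies to every mixture of finitely many of these models. By the minimax theorem [19], a single $v$ has error at most $2C_0D$ for all of those finitely many models. For each model, the set of such $v$ is compact, because the error is at least $\omega^2|v|^2$. Hence these sets have a common point over all the models. Use the common point of least norm as the weight vector at $x$. ∎

In the next algorithm, $C_1$ is a large absolute constant and $D=\Delta/(C_1\log(1/\delta))$.

> **Algorithm 3: AdaptiveCantorTour**
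>
> **Input:** $U$, $\eta$, $\Delta$, and $\delta$. **Output:** A map of $U$.
>
> 1. Let $Q$ be the concentric square of side $2W$, shifted by a uniform vector $\zeta\in[-W/2,W/2]^2$. Work in coordinates attached to $Q$.
> 2. For $i=1,2,\ldots$, set $n_i=2^i\lceil1+w/\eta\rceil$ and $h_i=\lceil C_1\delta^{-1}\log^2(n_i/\delta)\rceil$, and do the following.
>    - Run CantorTour on $Q$ at rate $\eta n_i/w^2$. Form the predictors of Lemma 5 for the levels $D,D/2,\ldots,D/2^i$.
>    - Visit $h_i$ independent uniform test points in $Q$. Average $\lceil n_i/h_i\rceil$ new measurements at each.
>    - If some predictor differs from these averages by more than $\sqrt\Delta$ at no more than $\delta h_i/32$ test points, return it.

**Theorem 4.** Let $\Delta'=D/40$ and $\beta=\beta(\Delta')$, and put

$$T_0=\Lambda(\Delta')\big(T^*(\Delta')+\beta\big),\qquad H=\delta^{-1}\log^2\frac{2+T_0/\eta}\delta .$$

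For every kernel with non-increasing $S$ and every $\omega>0$, Algorithm 3 stops almost surely. Its output $\tilde f$ satisfies

$$\Pr\big[(\tilde f(x)-f(x))^2>\Delta\big]\le\delta\qquad\text{for every }x\in U.$$

With probability at least $1-\delta$, its travel and measurement time is at most $C(T_0+\beta H^2)$. Probabilities are over the field, the noise and the algorithm's choices.

*Proof.* *Accuracy.* Call a predictor bad if its error exceeds $\sqrt\Delta$ on more than a $\delta/8$ fraction of $Q$. Condition on the field and the tour data. The test noise is symmetric, so each test point independently counts against a bad predictor with probability at least $\delta/16$. By Chernoff's bound, that predictor passes with probability at most $e^{-\delta h_i/128}$.

Since $n_i\ge2^i$, a union bound over predictors and stages shows that the output is bad with probability at most $\delta/8$. At an independent uniform point of $Q$, its error therefore exceeds $\sqrt\Delta$ with probability at most $\delta/4$.

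By stationarity, the whole run, viewed in coordinates attached to $Q$, is independent of $\zeta$. In these coordinates, a fixed $x\in U$ is uniform on a subsquare with one quarter of the area of $Q$. This gives the bound $\delta$.

*Time.* Let $i$ be the first stage with $\eta n_i\ge C_2(T_0+\beta H)$, where $C_2$ is a large absolute constant. Since $\eta n_1\le C\beta$, we have $\eta n_i\le2C_2(T_0+\beta H)$. It follows that $h_i\le C(\log C_2)^2H$. As $\beta\ge\eta\omega^2/D$, the averaged test noise has variance at most $\omega^2h_i/n_i\le D$ for large $C_2$.

The proofs of Theorems 1 and 2 give a certificate at level $D$ in this stage. For the corresponding predictor, the residual at any given test point is a centered Gaussian of variance at most $(2C_0+1)D$. For large $C_1$, its modulus exceeds $\sqrt\Delta$ with probability at most $\delta^2/32$. By Markov's inequality, the predictor passes with probability at least $1-\delta$.

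Each stage $i'\le i$ takes time $O(\eta n_{i'}+(W+\eta)h_{i'})=O(\eta n_{i'}+\beta H)$. There are at most $\log_2n_i=O(H)$ such stages. Summing gives the time bound.

Finally, apply the same argument at any fixed level $D/2^j$ in a sufficiently late stage. The probability of failing that stage tends to zero as $j$ grows, so the algorithm stops almost surely. ∎

The factor $\log(1/\delta)$ in $D$ comes from the requirement itself. With a known kernel, a fixed plan has Gaussian errors, so it also needs $MSE=O(\Delta/\log(1/\delta))$ to meet the constraint of Problem 3. Algorithms 1 and 2 are explicit constructions. We do not bound the computation needed to form the predictors in Algorithm 3.

## IV. Analytical Evaluation

We evaluate the formula for standard kernels, with $D\le\sigma_0^2/2$. The symbol $\asymp$ denotes equality up to constant factors.

### A. Standard Kernels

*Matérn.* The Appendix gives $1/B_D\le R(D,N)\le(4+2\nu)/B_D$ for every $N$. So, with constants that depend only on $\nu$,

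$$\Phi(D)\asymp B_D+\eta\,(1+\omega^2/D)\,B_D^2 .$$

*Squared-exponential.* Use the length scale $l$ as the unit, and put $a=\log(\sigma_0^2/D)$. Then $S(B)=\sigma_0^2e^{-B^2/2}/(2\pi)$ and $B_D=\sqrt{2a}$. For $\rho$ admissible in (3), let $\gamma=\log(\rho D/(\omega^2B_D^2))\ge0$. Substitution in (2) gives

$$g(B)\le\min(2B^2,\gamma)\quad\text{for }B\ge B_D,$$

$$g(B)\ge\min\big(B^2/4,\ \gamma-2\log(B/B_D)\big)-\log2\quad\text{for }B\ge2B_D.$$

Integrate the first bound over its range, and the second over $4\sqrt{a+\gamma}\le B\le8\sqrt{a+\gamma}$. This gives $R\asymp(1+\gamma)/\sqrt{a+\gamma}$. Restoring units, we obtain, with absolute constants,

$$\Phi(D)\asymp\eta\Big(1+\frac{\omega^2}D\Big)\frac a{l^2}+\frac{\sqrt{a+G}}{l\,G},\qquad G=\log\Big(e+\frac{lD}{\eta\omega^2\sqrt a}\Big).$$

For the upper bound, take the least admissible $\rho$ with $\gamma\ge G/2$. For the lower bound, the first term follows from the constraint in (3). The second is at most a constant times $1/R$ if $\gamma\le2G$, and at most a constant times $\eta\rho$ if $\gamma>2G$.

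*Rational quadratic.* Here $\log(1/S(B))\asymp B$ for large $B$, so $R(D,N)\asymp\log\log(1/N)$ as $N\to0$.

As measurements become fast, with all other parameters fixed, the three families behave differently.

| Kernel | $\Phi(D)$ as $\eta\to0$ |
|---|---|
| Matérn | bounded away from zero |
| Rational quadratic | $\asymp1/\log\log(1/\eta)$ |
| Squared-exponential | $\asymp1/\sqrt{\log(1/\eta)}$ |

### B. Comparisons with Lawn-mower Tours

In the experiments of [1], a well-tuned lawn-mower tour performed about as well as the disk-covering tour. The next theorem shows that lawn-mower tours can nevertheless be far from optimal.

**Theorem 5.** Let $40\Delta<\sigma_0^2$.

(a) Suppose all measurements lie on parallel lines with spacing $s$, and $MSE\le\Delta$ at a point midway between two adjacent lines. Then $s<2\pi/B_{5\Delta}$, however many measurements are taken.

(b) Let $\tau(\eta)$ be the upper limit of $T^*(\Delta)/|U|$ over growing squares. Then $\tau(\eta)\to0$ as $\eta\to0$ if and only if

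$$\int_1^\infty\frac{\log^+(1/S(B))}{B^2}\,dB=\infty .\tag{12}$$

*Proof.* For (a), put the midway point at the origin and take $D=5\Delta$. Let $\zeta$ be normal to the lines, with length $\pi/s$. Define $\hat F(\xi)=\frac12[\mu_2(\xi-\zeta)+\mu_2(\xi+\zeta)]$. Then $F(0)=1$. The function $F(y)$ has the factor $\cos(\zeta\cdot y)$, so it vanishes on every line. If $s\ge2\pi/B_D$, then (5) gives $\|F\|^2\le4/D$. Equation (1) then gives $MSE(0)\ge D/4>\Delta$, a contradiction.

For (b), Theorem 1 gives $c\Phi(40\Delta)\le\tau(\eta)\le C\Lambda(\Delta)\Phi(\Delta/C_0)$, and $\Lambda$ does not depend on $\eta$. By (3) and monotone convergence, $\Phi(D)\to1/R(D,0)$ as $\eta\to0$. For every $D<\sigma_0^2$, the reach $R(D,0)$ is infinite exactly when (12) holds. ∎

A lawn-mower tour of a large square travels about $1/s$ per unit area. So for every kernel that satisfies (12), including the SE kernel, the ratio between the best lawn-mower tour and the optimum is unbounded as $\eta\to0$.

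## V. Conclusion

We expressed the minimum time to learn a spatial field through a logarithmic integral of its spectral density. One tour, built from Cantor clusters, competes with the optimal plan for every isotropic kernel with non-increasing spectral density. It can be shared by a team, and a hold-out test lets the robot stop without knowing the kernel or the noise.

We do not know whether a kernel-independent plan can avoid the factor $\Lambda$ for very precise sensors, or the constant loss in error for general kernels. Keeping all measurements inside the environment, reducing the constants to practical sizes, and treating fields that change over time also remain open.

## Appendix

We prove the estimates for Matérn and SE kernels used in Theorem 2. Let $\nu\ge1/2$, $D\le\sigma_0^2/2$, and $B\ge B_D$. For a scale parameter $\alpha>0$ and $u=B^2/\alpha$, the Matérn kernel has

$$S(B)=\frac{\sigma_0^2\nu}{\pi\alpha}(1+u)^{-\nu-1},\qquad\Psi(B)=\sigma_0^2(1+u)^{-\nu}.$$

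Since $\Psi(B)\le\sigma_0^2/2$, the number $y=u/(1+u)$ satisfies $y\ge1-2^{-1/\nu}\ge1/(2\nu+2)$.

*Halving the threshold.* The function $p\mapsto(1+60/p)^p$ is increasing, so

$$\frac{121\,S(11B)}{S(B)}=\frac{121}{(1+120y)^{\nu+1}}\le\frac{121}{41^{3/2}}<\frac12 .$$

For the SE kernel, the left side is $121e^{-60l^2B^2}$. This is also below $1/2$, because $l^2B^2\ge2\log2$.

In both cases, integration gives $\Psi(11B_D)\le D/2$, so $B_{D/2}\le11B_D$. The substitution $B\mapsto11B$ in (2) then gives $R(D/2,N/242)\ge R(D,N)/11$. If $\rho$ is admissible in (3) for $D$, then $242\rho$ is admissible for $D/2$. Hence $\Phi(D/2)\le242\,\Phi(D)$.

*Reach of a Matérn kernel.* We have

$$B^2S(B)=\frac{\nu y}\pi\Psi(B)\ge\frac{\Psi(B)}{6\pi}\ge\frac D{6\pi}\Big(\frac{B_D}B\Big)^{2\nu}.$$

Thus $g(B)\le\log(6\pi)+2\nu\log(B/B_D)$ at every noise level. Integration gives $R(D,N)\le(4+2\nu)/B_D$, and therefore $B_D\le(4+2\nu)\Phi(D)$. ∎
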